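# False discovery rate of the random subspace method in linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random subspace method (RSM) ranks regressors by squared t-statistics averaged over random submodels, and cuts the ranking where the validation error is smallest. Its false discovery rate is determined for Gaussian designs with independent spurious regressors, allowing subspaces of size proportional to the sample size. With $M$ regressors the rate is $M^{-\gamma+o(1)}$, where $1+\gamma$ is a ratio of two explicit eigenvalues. The formula shows that a stronger signal can produce more false discoveries, and it gives a rule for the subspace size. A second formula covers a limited number of random draws and shows that additional draws can be harmful. A weighted variant of the method is proved to attain the best exponent available to any ranking.

*Keywords:* Random subspace method; High-dimensional model selection; False discovery rate; Validation sample; Error exponent

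## 1. Introduction

Many variable selection procedures first rank the regressors and then decide where to cut the ranking. The random subspace method of Mielniczuk and Teisseyre (2014), which builds on Ho (1998), is of this kind. Linear models with $k$ of the $M$ regressors, chosen at random, are fitted to $n$ training observations. Each variable is weighted by its average squared t-statistic, and the resulting nested models are compared on $n_v$ validation observations.

A main empirical finding of that paper is that the RSM has a much lower false discovery rate (FDR) than the lasso or the univariate ranking. Its theorems do not explain this. They do not involve the validation stage, and they keep $k$ fixed, whereas the experiments use $k=\min(n,M)/2$.

A lasso tuned for prediction is known to overselect (Leng et al., 2006). The comparison with the univariate ranking is more puzzling. For independent regressors both rankings eventually put all relevant variables first, and the same validation rule follows. Any lasting difference must therefore come from the order of the *spurious* variables. We ask which spurious variables the RSM ranks highest, and what FDR results.

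For a fixed list of linear models, validation with a fixed splitting ratio is inconsistent (Shao, 1993; Zhang, 1993). The high-dimensional consistency theorem of Feng and Yu (2019) also requires a vanishing training fraction. On the other hand, Yang (2007) showed that a fixed ratio can separate two procedures when the worse one converges more slowly than the parametric rate. Zou et al. (2020) used the excess overfitting of data-chosen candidates to select the number of change-points, and Meinshausen (2007) conjectured consistency for the cross-validated relaxed lasso. The idea that such overfitting helps validation is thus not new. Our concern is the exact rate of error and its dependence on the ranking.

For random subspaces of proportional size, LeJeune et al. (2020) computed the prediction risk of averaged least squares fits. Our Lemma 1 is a relative of their pairwise calculations. Tian and Feng (2023) and Liu and Zheng (2026) give sufficient conditions for screening or exact recovery by other subspace ensembles. To our knowledge, no exact selection error rate has been obtained for a method of this type.

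The paper has two aims. The first is to find the exponent of the FDR for every subspace size up to a fixed fraction of $n$ (Theorem 2). The second is to settle, in terms of error exponents, three choices that Mielniczuk and Teisseyre examined by simulation: the subspace size (Corollary 3), the number of draws (Theorem 3) and weighted sampling (Theorem 4).

Section 2 treats the validation of an arbitrary ranking. Section 3 contains the main result with examples, and Section 4 deals with the three choices. All proofs are in the Appendix.

The setting is as follows. Observations are independent copies of $(y,\mathbf x)$, where
$$y=\mathbf x'\boldsymbol\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2),$$
and $\varepsilon$ is independent of $\mathbf x$. The set $t=\{i:\beta_i\ne0\}$ is nonempty, and $\mathbf x_t\sim N(0,\Sigma)$ with $\Sigma$ invertible. The quantities $t$, $\boldsymbol\beta_t$, $\Sigma$ and $\sigma>0$ are fixed. The spurious variables $x_j$, $j\notin t$, are independent standard normal and independent of $\mathbf x_t$. Throughout,
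$$M\to\infty,\qquad (\log M)^5=O(n),\qquad n_v/n\to r\in(0,\infty).$$
We put $\tau=r/(4+r)$, $R^2=1-\sigma^2/\mathrm{var}(y)$ and $\rho_i=\mathrm{corr}(y,x_i)$.

An ordering of the variables gives nested models of sizes $1,\dots,\min(n,M)$. Each is fitted by least squares to the training sample $(\mathbf Y,\mathbf X)$. The one with the smallest squared validation error is denoted by $\hat m$, and
$$\mathrm{FDR}=\mathbf E\big(|\hat m\setminus t|/|\hat m|\big).$$
An event is called *negligible* if its probability is $O(M^{-K})$ for every $K$.

## 2. Validation of an ordered list of variables

Let $P_m$ be the projection onto the span of the columns $\mathbf X_j$, $j\in m$. Put $Q_m=\mathbf I-P_m$ and $\mathbf e_m=Q_m\mathbf Y/\|Q_m\mathbf Y\|$. The variables
$$z_j=\mathbf X_j'\mathbf e_t,\qquad j\notin t,$$
are independent standard normal. They measure how well the spurious columns fit the training noise.

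Given an ordering, let $j_1,j_2,\dots$ be the spurious variables in order of appearance. Let $\mathcal O$ be the event that all relevant variables precede $j_1$, and let $L=\lceil(\log M)^2\rceil$.

**Theorem 1.** *Let the ordering be any function of the training sample and of independent randomization. Put*
$$\Xi=P(\mathcal O^c)+\mathbf E\exp(-rz_{j_1}^2/8).$$

(i) *We always have $P(\hat m\ne t)\ge M^{-o(1)}\,\Xi\ge M^{-r/4-o(1)}$.*

(ii) *Suppose there is $c_0>0$ with the following property. For each $K$ there is a constant $s_K$ such that, with probability $1-O(M^{-K})$, at most $s_K$ of $j_1,\dots,j_L$ satisfy $z_j^2<c_0\log M$. Then $P(\hat m\ne t)=M^{o(1)}\,\Xi$.*

(iii) *If $\mathcal O^c$ is negligible, then so is $\{t\not\subseteq\hat m\}$, and the FDR has the same order as $P(\hat m\ne t)$.*

**Remark 1.** Once the relevant variables are listed, a good ordering continues with the spurious variable that overfits most, because validation rejects it most reliably. By (i), no ordering achieves an exponent above $r/4$.

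## 3. Random subspace method

The procedure under study is the following.

**Algorithm.**

1. Draw $m_1,\dots,m_B$ independently and uniformly from the $k$-element subsets of $\{1,\dots,M\}$.
2. Fit each model $m_b$ to the training sample and compute its t-statistics $T_{j,m_b}$.
3. With $C_j=\#\{b:j\in m_b\}$, set $S_j=C_j^{-1}\sum_{b:j\in m_b}T_{j,m_b}^2$. Set $S_j=0$ if $C_j=0$.
4. Order the variables by decreasing $S_j$ and choose $\hat m$ on the validation sample.

The weight $S_j$ is $n-k$ times the score of Mielniczuk and Teisseyre (2014). We assume that
$$k/n\to\alpha\in[0,1),\qquad k/M\to p\in[0,1].\tag{1}$$

For $u\subseteq t$, let $y_u$ be the residual of the population regression of $y$ on $\mathbf x_u$, and let $V_u=\mathrm{var}(y_u)$. For $0\le\theta<1$ define
$$G_\theta(u,v)=\frac{\mathrm{cov}(y_u,y_v)-\theta\sigma^2}{\sqrt{V_uV_v}}.$$
For a distribution $\pi$ on the subsets of $t$, let $\Lambda(\pi,\theta)$ be the largest eigenvalue of the matrix
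$$\big[\sqrt{\pi(u)\pi(v)}\,G_\theta(u,v)\big]_{u,v\subseteq t}.\tag{2}$$

The variables $(y_u-\varepsilon+\sqrt{1-\theta}\,\varepsilon)/\sqrt{V_u}$ have covariance matrix $G_\theta$. If $\mathbf g_u\in\mathbb R^{|t|+1}$ are their coordinates in an orthonormal basis, then $\Lambda(\pi,\theta)$ is also the largest eigenvalue of $\sum_u\pi(u)\mathbf g_u\mathbf g_u'$. Finally, put $\pi_p(u)=p^{|u|}(1-p)^{|t|-|u|}$.

**Theorem 2.** *Assume (1) and $Bk/(M\log M)\to\infty$. If $p=0$, assume also that $\rho_i\neq0$ for all $i\in t$. Then $\mathcal O^c$ is negligible, and both the FDR and $P(\hat m\ne t)$ equal $M^{-\gamma+o(1)}$, where*
$$\gamma=\frac{\Lambda(\pi_p,0)}{\Lambda\big(\pi_p,(1-\alpha p)\tau\big)}-1.\tag{3}$$

**Remark 2.** The proof shows that a spurious weight is nearly a quadratic form in the column $\mathbf X_j$. The highest weights go to columns aligned with the leading principal direction of the submodel residuals. That direction mixes noise with omitted signal, and only the noise component helps validation. Larger subspaces omit less signal, which is the role of $\pi_p$. They also overlap more, which costs the factor $1-\alpha p$.

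**Corollary 1.** *If $p=0$, then for every $\alpha$ the exponent is*
$$\gamma_0=\frac{r(1-R^2)}{4+rR^2}.$$
*This is also the exponent of the univariate ranking.*

In particular, when $M/n\to\infty$, no subspace size allowed by (1) improves on the univariate exponent.

**Corollary 2.** (i) *If $\Sigma$ is diagonal, then $\gamma>0$, so the RSM selects $t$ consistently.*

(ii) *If $p\le1/2$, then $\gamma\to0$ as $\sigma\to0$. For $|t|=1$, the limit of $\gamma$ is positive if and only if $p>1/2$.*

The choice $k=\min(n,M)/2$ always has $p\le1/2$. With this choice, nearly noiseless data give an arbitrarily small exponent.

**Example 1.** Model M1 of Mielniczuk and Teisseyre (2014), with independent regressors, has three unit coefficients and $\sigma=1$. The proportions $n=n_v=M=2k$ give $\alpha=p=1/2$ and $\tau=1/5$. By symmetry, $\Lambda(\pi_{1/2},\theta)$ is the larger root of
$$\lambda^2-\Big(\frac{19}{24}-\frac{15\theta}{32}\Big)\lambda+\frac{11(1-\theta)}{192}=0.$$
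Hence $\gamma\approx0.101$, against $\gamma_0=1/19\approx0.053$. Their Table 1 reports an FDR of 0.06 for the RSM and 0.15 for the univariate ranking. The agreement is only qualitative, since the factors $M^{o(1)}$ matter at these sample sizes.

**Example 2.** Correlation among the relevant variables can remove the polynomial decay. Let $y=x_1+x_2+\varepsilon$, where $x_1,x_2$ have unit variances and correlation $0.8$. Take $\sigma=0.2$ and $p=1/2$. In the basis obtained by normalizing $x_1-x_2$, $x_1+x_2$ and $\varepsilon$, the four vectors $\mathbf g_u$ for $\theta=0$ are
$$(0,\sqrt{90},1)/\sqrt{91},\qquad(\pm0.9,\ 0.3,\ \sqrt{0.1}),\qquad(0,0,1).$$
For general $\theta$ the last coordinate is multiplied by $\sqrt{1-\theta}$.

The matrix $\frac14\sum_u\mathbf g_u\mathbf g_u'$ splits into the scalar $0.405$ and a nonnegative $2\times2$ block with row sums below $0.38$. So $\Lambda=0.405$ for all $\theta$, and $\gamma=0$ for every $r$. The RSM orders the variables correctly, yet its FDR is $M^{-o(1)}$. The univariate ranking has a positive exponent in this model.

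## 4. Practical choices in the method

### 4.1. Size of the subspace

Suppose that $n/M\to\phi$, so that $p=\alpha\phi$. Formula (3) can then be maximized over $\alpha$. The answer is explicit when $M$ is a large multiple of $n$.

**Corollary 3.** *As $\phi\to0$, uniformly in $\alpha$,*
$$\gamma=\gamma_0+\gamma_0(1+\gamma_0)\,\phi\,\alpha(2\alpha^*-\alpha)+O(\phi^2),$$
*where*
$$\alpha^*=\sum_{i\in t}\Big(\rho_i^2-\frac{\gamma_0}{2}\,\frac{\rho_i^4}{1-\rho_i^2}\Big).$$
*If $\Sigma$ is diagonal, then $(1-\tau/2)R^2\le\alpha^*\le R^2$.*

For independent regressors and an equal split, the best ratio $k/n$ therefore tends to a value between $0.9R^2$ and $R^2$. If $R^2<1/4$ and $\phi$ is small, the choice $k=n/2$ has a smaller exponent than the univariate ranking.

### 4.2. Number of draws

Theorem 2 requires each variable to be drawn much more often than $\log M$ times. At that scale a new effect appears. Some variables are drawn only once, and their unaveraged weights compete for the top of the list.

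**Theorem 3.** *Assume (1) with $p=0$, let $\Sigma$ be diagonal, and let $Bk/(M\log M)\to\nu\in(0,\infty)$. Put $\omega=\tau(1-R^2)$. Then $P(\hat m\ne t)=M^{-\gamma(\nu)+o(1)}$, where*
$$\gamma(\nu)=\min\Big\{\gamma_0,\ \ \nu,\ \ \frac{1-\min(\alpha,\nu)}{1-(1-\alpha)\omega}-1+\nu\Big\}.$$

**Remark 3.** For $\alpha=1/2$, the exponent increases up to $\nu=\omega/2$ and then *decreases* until $\nu=1/2$, that is, until $B\sim M\log M/n$. It then rises again and reaches $\gamma_0$ at $\nu=\gamma_0+(1-\omega)/(2-\omega)$. Further draws leave it unchanged.

### 4.3. Weighted sampling

Mielniczuk and Teisseyre (2014) also proposed a weighted variant (WRSM), supported by a preliminary experiment. We take each of its subsets to be formed by successive sampling without replacement, with probabilities proportional to $T^2_{j,\{j\}}$.

**Theorem 4.** *Let $M\ge n$ and $\rho_i\ne0$ for all $i\in t$. Suppose that*
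$$\frac{kn}{M\log M}\to\infty,\qquad\frac{k\log M}{n}\to0,\qquad\frac{Bk}{M\log M}\to\infty,\qquad\log B=O(\log M).$$
*Then for the WRSM both the FDR and $P(\hat m\ne t)$ equal $M^{-r/4+o(1)}$.*

Suitable $k$ and $B$ exist whenever $n\le M=o(n^2/\log^2n)$. In this range the WRSM attains the bound of Theorem 1(i), whatever the value of $R^2$.

## 5. Conclusions

We determined the exponent of the false discovery rate of the RSM, including the subspace sizes used in practice. It is governed by how closely the leading spurious variable fits the training noise. Uniform subspaces change the univariate exponent of Corollary 1 only if they contain a positive fraction of all variables, and the change can go either way. Weighted sampling gives the optimal exponent.

These rates belong to the validation rule. Under Theorem 2 the ordering itself fails only with negligible probability. The results concern exponents and a fixed true model, and they do not cover correlated spurious regressors.

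## Appendix. Proofs

Write $\ell=\log M$. The letters $c,C$ denote positive constants, and "w.o.p." (with overwhelming probability) means outside a negligible event. We write "$\xi=o(1)$ w.o.p." if $\{|\xi|>\eta\}$ is negligible for each $\eta>0$. By a diagonal argument, $\eta$ may then be replaced by a deterministic sequence tending to zero. All such bounds are uniform in the indices involved, so polynomially many of them (in $M$) may be combined.

### A.1. Proof of Theorem 1

Rescale so that $\sigma=1$.

*Comparing two fits.* Condition on the training sample and the ordering. The prediction errors $f_0,f_1$ of two fits at a new observation are jointly normal. Let $\kappa=\mathrm{corr}(f_1-f_0,f_1+f_0)$. Fit 1 beats fit 0 when the validation sum of $(f_1-f_0)(f_1+f_0)$ is negative. Conditioning on the first factors shows that this has probability
$$\Pi=\mathbf E\,\Phi\big(-\kappa\chi_{n_v}/\sqrt{1-\kappa^2}\big).$$
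The median of $\chi^2_{n_v}$ is at most $n_v$, and $\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$. Hence
$$\tfrac12\Phi\Big(-|\kappa|\sqrt{n_v/(1-\kappa^2)}\Big)\le\Pi\le(1-\kappa_+^2)^{n_v/2}\le e^{-n_v\kappa_+^2/2}.\tag{4}$$
Write $\mathrm{var}(f_i)=1+D_i$. If $D_1\ge D_0$, then $\kappa\ge(\sqrt{D_1}-\sqrt{D_0})/(2\sqrt{1+D_1})$. Consequently
$$\Pi\le\exp\{-n_v\min(D_1,1)/64\}\quad\text{if }D_1\ge4D_0.\tag{5}$$

*The training sample.* Let $t_s=t\cup\{j_1,\dots,j_s\}$. The fits of these models are invariant under invertible linear changes of $\mathbf x_t$, so for them we take $\Sigma=\mathbf I$. Let $\Delta_s$ be the coefficient error of the fit of $t_s$, and put $\delta=C\sqrt{\ell^3/n}$.

The singular values of a standard Gaussian $n\times d$ matrix, $d\le n$, lie within $\sqrt n\pm(\sqrt d+x)$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Together with union bounds and chi-square tails, this shows that the following hold w.o.p.:

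- $\|n^{-1}\mathbf X_m'\mathbf X_m-\mathbf I\|\le\delta$ for all $|m|\le|t|+L$;
- $\|\mathbf X_m\|^2\le Cn\ell$ for all $|m|\le n$;
- $n\|\Delta_0\|^2\le\ell^{3/2}$, $\max_jz_j^2\le\ell^{3/2}$ and $|n^{-1}\|Q_t\boldsymbol\varepsilon\|^2-1|\le\delta$.

We work on this event.

For $1\le s\le L$, put $d_s=\Delta_s-\Delta_0$ and $Z_s=(\sum_{i\le s}z_{j_i}^2)^{1/2}$. The vector $\mathbf Xd_s$ is the projection of $Q_t\boldsymbol\varepsilon$ onto the span of $Q_t\mathbf X_{j_1},\dots,Q_t\mathbf X_{j_s}$. The Gram matrix of these vectors is a Schur complement in $\mathbf X_{t_s}'\mathbf X_{t_s}$, so its eigenvalues lie within $n(1\pm\delta)$. Thus both $\|\mathbf Xd_s\|^2$ and $n\|d_s\|^2$ equal $(1+o(1))Z_s^2$. In particular $\|d_s\|=o(1)$.

Since $\mathbf Xd_s\perp\mathbf X\Delta_0$, we have $|d_s'\Delta_0|\le\delta\|d_s\|\|\Delta_0\|$. Also $\sqrt n\,\delta\|\Delta_0\|\le C\ell^{9/4}/\sqrt n\to0$. For the comparison of $t_s$ with $t$ it follows that, uniformly in $s\le L$,
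$$\kappa=\frac{\|d_s\|^2+2d_s'\Delta_0}{\|d_s\|\sqrt{4+\|d_s+2\Delta_0\|^2}}=\frac{(1+o(1))Z_s+o(1)}{2\sqrt n}.$$
Let $\Pi_s$ be the conditional probability that $t_s$ beats $t$. By (4), for each $\eta\in(0,1)$ and large $n$,
$$c_\eta e^{-(1+\eta)rZ_s^2/8}\le\Pi_s\le2e^{-(1-\eta)rZ_s^2/8}.\tag{6}$$

*Part (i).* Let $\xi=e^{-rz_{j_1}^2/8}$ on $\mathcal O$ and $\xi=1$ otherwise. Then $\Xi/2\le\mathbf E\xi\le\Xi$. Since $P(\max_jz_j^2\le2\ell)\to1$, eventually $\mathbf E\xi\ge M^{-r/4}/2$.

On $\mathcal O^c$ the model $t$ is not on the list. So (6) with $s=1$ and Jensen's inequality give
$$P(\hat m\ne t)\ge c_\eta(\mathbf E\xi)^{1+\eta}-O(M^{-K})$$
for all $K$. As $\eta$ is arbitrary, (i) follows.

*Part (ii).* Fix $K>r/4$, and work on $\mathcal O$ and on the event in the hypothesis. There $Z_s^2\ge c_0(s-s_K)\ell$ for $s\le L$. By (6), there is a constant $s'$ such that
$$\sum_{s=1}^{L}\Pi_s\le2s'\xi^{1-\eta}+O(M^{-K}).$$
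For $s>L$,
$$Cn\ell\|\Delta_s\|^2\ge\|P_{t_s}\boldsymbol\varepsilon\|^2\ge\|\mathbf Xd_L\|^2\ge cL\ell.$$
Hence $\|\Delta_s\|^2\ge c\ell^2/n\ge4\|\Delta_0\|^2$. By (5), these models contribute at most $Me^{-c\ell^2}$ in total.

Every fit based on a proper subset of $t$ has excess risk at least $c$. By (5), such models contribute $O(e^{-cn})$. Taking expectations and using Jensen's inequality,
$$P(\hat m\ne t)\le2s'(\mathbf E\xi)^{1-\eta}+O(M^{-K}).$$
Together with (i), this proves (ii).

*Part (iii).* The bound for proper subsets of $t$ did not use the hypothesis of (ii). So $\{t\not\subseteq\hat m\}$ is negligible. The FDR lies between $P(\hat m\not\subseteq t)/(|t|+1)$ and $P(\hat m\not\subseteq t)$. By (i), negligible terms do not affect its order. ∎

### A.2. Auxiliary lemmas

**Lemma 1.** *Fix $\bar\alpha<1$ and $\eta>0$. For large $n$ and any deterministic sets $m,m'$ of size at most $\bar\alpha n$, with probability at least $1-e^{-cn}$,*
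$$\Big|\frac{\mathbf Y'Q_mQ_{m'}\mathbf Y}{n}-\frac{(n-|m|)(n-|m'|)}{n(n-|m\cap m'|)}\,\mathrm{cov}(y_{m\cap t},y_{m'\cap t})\Big|\le\eta.$$

*Proof.* Put $a=m\setminus t$ and $a'=m'\setminus t$. Given $\mathbf X_{a'}$, the law of $Q_a$ is invariant under rotations of the range of $Q_{a\cap a'}$. Its conditional mean is therefore $Q_{a\cap a'}(n-|a|)/(n-|a\cap a'|)$, and
$$\mathbf E\,\mathrm{tr}(Q_aQ_{a'})=\frac{(n-|a|)(n-|a'|)}{n-|a\cap a'|}.$$
The trace depends on at most $2n$ independent columns. Deleting a column changes each of $Q_a,Q_{a'}$ by a projection of rank at most one, so replacing a column changes the trace by at most 2. By McDiarmid's inequality, the trace is within $\eta n$ of its mean, except with probability $e^{-cn}$.

Let $\mathbf Z$ contain the training values of an orthonormal basis of the span of $\mathbf x_t$ and $\varepsilon$. It is a standard Gaussian $n\times(|t|+1)$ matrix, independent of $Q_a$ and $Q_{a'}$. For fixed $D$ with $\|D\|\le1$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
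$$P\big(\|\mathbf Z'D\mathbf Z-\mathrm{tr}(D)\mathbf I\|>\eta n\big)\le e^{-cn}.$$
We apply this conditionally to $D=Q_a$, $Q_{a'}$ and $Q_aQ_{a'}$.

Let $u=m\cap t$. Then $Q_m\mathbf Y=Q_a(\mathbf Y-\mathbf X_u\hat b)$, where $\hat b$ minimizes the norm of the right-hand side. The matrix $n^{-1}\mathbf Z'Q_a\mathbf Z$ is close to $(1-|a|/n)\mathbf I$, so $\hat b$ is close to the population regression coefficient. Thus $Q_m\mathbf Y=Q_a\mathbf Z\hat v$, with $\hat v$ close to the coordinate vector of $y_u$. The same holds for $m'$. Taking the inner product, and starting from a smaller $\eta$, proves the lemma. ∎

The next lemma removes the dependence among the weights within a block of spurious variables. Assume (1), let $B$ be arbitrary, and put $q=(1-\alpha)/(1-\alpha p)$. When $C_j\ge1$, let $\hat\pi_j$ be the empirical distribution of $m_b\cap t$ over the draws containing $j$. Define
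$$\lambda_j(\theta)=q\,\Lambda\big(\hat\pi_j,(1-\alpha p)\theta\big)+\frac{1-q}{C_j}.\tag{7}$$
The matrix (2) has trace at least $1-\theta$, so $\lambda_j(\theta)\ge c$ for fixed $\theta<1$.

Fix a deterministic set $J\subseteq t^c$ with $|J|\le M/\ell$. Let $\mathcal F_J$ be generated by the draws, $\boldsymbol\varepsilon$ and the columns outside $J$. For $j\in J$, define the $\mathcal F_J$-measurable matrices
$$A_j=\frac1{C_j}\sum_{b:j\in m_b}\mathbf e_{m_b\setminus J}\mathbf e_{m_b\setminus J}',\qquad H_\theta=\mathbf I-\theta\mathbf e_t\mathbf e_t'.$$

**Lemma 2.** *Fix $\theta\in[0,1)$. The following hold w.o.p. for all $j\in J$ and $i\in t$ that are drawn at least once.*

(a) $\sqrt{S_j}=(\mathbf X_j'A_j\mathbf X_j)^{1/2}+o(\sqrt\ell)$ *and* $S_j\le\ell^2$.

(b) $\lambda_{\max}(H_\theta^{1/2}A_jH_\theta^{1/2})=\lambda_j(\theta)+o(1)$.

(c) $S_i/(n-k)\ge\sum_{u\ni i}\hat\pi_i(u)\min(1,V_{u\setminus\{i\}}/V_u-1)-o(1)$.

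*Proof.* Condition on $\{b:j\in m_b\}$. These draws are then independent and uniform among the $k$-sets containing $j$. Let $\|\cdot\|_*$ be the conditional $L^{2\lceil\ell\rceil}$ norm. We use two facts.

First, $\|\xi\|_*\to0$ implies $\xi=o(1)$ w.o.p., by Markov's inequality. For bounded $\xi$ the converse also holds under the conditional law. Second, by Minkowski's inequality, the norm of a mean or of a root mean square is at most the largest norm of its terms. No union bound over the draws is therefore needed.

Hoeffding's inequality for sampling without replacement gives, for $b\neq b'$ and w.o.p.,
$$|m_b\cap J|=o(n),\qquad|m_b\cap m_{b'}|=\alpha pn+o(n).$$
Write $\mathbf f_b=\mathbf e_{m_b\setminus J}$ and $u_b=m_b\cap t$. Lemma 1 yields, w.o.p.,
$$\|\mathbf e_{m_b\setminus\{j\}}-\mathbf f_b\|=o(1),\tag{8}$$
$$\mathbf f_b'\mathbf f_{b'}=qG_0(u_b,u_{b'})+o(1),\qquad\mathbf f_b'\mathbf e_t=\sigma\sqrt{(1-\alpha)/V_{u_b}}+o(1).\tag{9}$$
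All these errors are bounded, so they also tend to zero in $\|\cdot\|_*$.

(a) For a spurious $j\in m$ and $d=n-|m|$,
$$T_{j,m}=\mathbf X_j'\mathbf e_{m\setminus\{j\}}\,\sqrt{d/U},\tag{10}$$
where $U=\|Q_{m\setminus\{j\}}\mathbf X_j\|^2-(\mathbf X_j'\mathbf e_{m\setminus\{j\}})^2$. Given the other columns and $\boldsymbol\varepsilon$, the first factor is standard normal and $U$ is an independent $\chi^2_d$ variable.

We have $|\sqrt{d/U}-1|\le(d/U)|1-U/d|$. For integers $a=o(d)$, the $L^a$ norms of these two factors are at most $d/(d-2a)$ and $C\sqrt{a/d}$. Hence $\|\sqrt{d/U}-1\|_*\to0$.

A standard normal variable has $\|\cdot\|_*$ norm $O(\sqrt\ell)$, and both vectors in (8) are independent of $\mathbf X_j$. Therefore
$$\|T_{j,m_b}-\mathbf X_j'\mathbf f_b\|_*=o(\sqrt\ell),\qquad\|T_{j,m_b}\|_*=O(\sqrt\ell).$$
Taking root mean squares over $b$ gives (a).

(b) The required eigenvalue is the largest one of the Gram matrix $C_j^{-1}[\mathbf f_b'H_\theta\mathbf f_{b'}]$. Compare this matrix with
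$$C_j^{-1}\big[qG_{(1-\alpha p)\theta}(u_b,u_{b'})+(1-q)I\{b=b'\}\big],$$
whose largest eigenvalue is $\lambda_j(\theta)$. By (9) and $\|\mathbf f_b\|=1$, the entries inside the brackets differ by terms that tend to zero in $\|\cdot\|_*$. The Frobenius distance between the two matrices is the root mean square of those terms. This proves (b).

(c) Use $T_{i,m}^2/(n-k)=\|Q_{m\setminus\{i\}}\mathbf Y\|^2/\|Q_m\mathbf Y\|^2-1$ and Lemma 1. Truncate each term at 1 and average as above. ∎

We now derive tail probabilities. Let $D$ be positive semidefinite, with $\mathrm{tr}\,D\le1$ and largest eigenvalue $\lambda\ge c$. For a standard normal vector $\mathbf w$,
$$P(\mathbf w'D\mathbf w\ge2a\ell)=M^{-a/\lambda+o(1)},$$
uniformly in $D$ and locally uniformly in $a>0$. The lower bound uses the leading eigenvector alone. The upper bound follows from
$$\mathbf E\exp\{(1-\eta)\mathbf w'D\mathbf w/(2\lambda)\}\le\exp\{1/(2\eta\lambda)\}.$$

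Multiplying the density of $\mathbf X_j$ by $e^{-\theta z_j^2/(2-2\theta)}$ gives $\sqrt{1-\theta}$ times the $N(0,H_\theta)$ density. So Lemma 2(b) shows that, w.o.p.,
$$\mathbf E\big[e^{-\theta z_j^2/(2-2\theta)}I\{\mathbf X_j'A_j\mathbf X_j\ge2a\ell\}\,\big|\,\mathcal F_J\big]=M^{-a/\lambda_j(\theta)+o(1)}.\tag{11}$$

Define
$$\zeta_j(a,\theta)=e^{-\theta z_j^2/(2-2\theta)}I\{S_j\ge2a\ell\}.$$
For $\theta=\tau$ the exponential factor is $e^{-rz_j^2/8}$. Given $\mathcal F_J$, the columns in $J$ are independent. Hence Lemma 2(a) and (11) give, for $J$ of fixed size and every $K$,
$$\mathbf E\prod_{j\in J}\zeta_j(a,\theta_j)=M^{o(1)}\,\mathbf E\prod_{j\in J}M^{-a/\lambda_j(\theta_j)}+O(M^{-K}).\tag{12}$$
A factor on the right is read as zero when $C_j=0$.

**Lemma 3.** *Let $h>0$. Let $\psi(a,\theta)$ be continuous in $a>0$ for $\theta\in\{0,\tau\}$, with $\psi(a,0)>0$ for $a>h$. Assume the following.*

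(A) *For each $a<h$, w.o.p. at least $L$ spurious variables have $S_j\ge2a\ell$.*

(B) *For $a>0$, $J\subseteq t^c$ of fixed size and $\theta_j\in\{0,\tau\}$,*
$$M^{|J|}\,\mathbf E\prod_{j\in J}\zeta_j(a,\theta_j)\le M^{-\sum_{j\in J}\psi(a,\theta_j)+o(1)},$$
*with equality when $|J|=1$.*

*Then $P(\hat m\ne t)=M^{o(1)}\{P(\mathcal O^c)+M^{-\psi(h,\tau)}\}$.*

*Proof.* Put $g=\psi(h,\tau)$. All sums below run over spurious variables. For $a<h$, (A) gives $e^{-rz_{j_1}^2/8}\le\sum_j\zeta_j(a,\tau)$ w.o.p. For $a>h$ we use
$$e^{-rz_{j_1}^2/8}\ge\sum_j\zeta_j(a,\tau)\Big(1-\sum_{j'\ne j}\zeta_{j'}(a,0)\Big).$$
This holds because the right-hand side is positive only when $j_1$ alone reaches the level, and there is then equality.

By (B) and $\psi(a,0)>0$, the subtracted term has expectation of smaller order. Letting $a\to h$ from both sides gives $\mathbf Ee^{-rz_{j_1}^2/8}=M^{-g+o(1)}$. In particular $g\ge0$. If $g=0$, Theorem 1(i) finishes the proof.

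If $g>0$, choose $a<h$ with $\psi(a,\tau)>g/2$. Call $j$ *weak* if $S_j\ge2a\ell$ and $rz_j^2/8\le g\ell/4$. The indicator of this event is at most $M^{g/4}\zeta_j(a,\tau)$. By (B), for fixed $s$, the probability of at least $s$ weak variables is at most $M^{-sg/4+o(1)}$. Together with (A), this verifies the hypothesis of Theorem 1(ii). ∎

### A.3. Proof of Theorem 2

By Chernoff's bound, w.o.p. every $C_j$ is at least $Bk/(2M)$, which is of larger order than $\ell$. Hoeffding's inequality then gives $\hat\pi_j=\pi_p+o(1)$ w.o.p. for spurious $j$. Thus, w.o.p.,
$$\lambda_j(\theta)=\lambda(\theta)+o(1),\qquad\lambda(\theta):=q\,\Lambda\big(\pi_p,(1-\alpha p)\theta\big).$$

Take $h=\lambda(0)$ and $\psi(a,\theta)=a/\lambda(\theta)-1$. Condition (B) follows from (12).

For (A), take $|J|=\lfloor M/\ell\rfloor$ and $a<a'<h$. Given $\mathcal F_J$, the events $\{\mathbf X_j'A_j\mathbf X_j\ge2a'\ell\}$, $j\in J$, are independent. By (11), their expected number is $M^{1-a'/h+o(1)}$ w.o.p. Chernoff's bound and Lemma 2(a) give (A).

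Now let $i\in t$. If $p>0$, then $\hat\pi_i(t)=p^{|t|-1}+o(1)$ w.o.p., and $V_{t\setminus\{i\}}>V_t$. If $p=0$, then $\hat\pi_i(\{i\})=1-o(1)$ w.o.p., and $V_\emptyset>V_{\{i\}}$ because $\rho_i\ne0$. In both cases Lemma 2(c) gives $S_i\ge cn$ w.o.p.

All spurious weights are at most $\ell^2=o(n)$ w.o.p., so $\mathcal O^c$ is negligible. Since $\psi(h,\tau)=\gamma$, Lemma 3 and Theorem 1(iii) complete the proof. ∎

### A.4. Proofs of Corollaries 1–3

*Corollary 1.* We have $\Lambda(\pi_0,\theta)=1-\theta(1-R^2)$, which gives $\gamma_0$. For $k=1$ every variable is drawn w.o.p., and the ordering is then the univariate one. ∎

*Corollary 2.* For diagonal $\Sigma$, the numerator of $G_\theta(u,v)$ is
$$(1-\theta)\sigma^2+\sum_{i\in t\setminus(u\cup v)}\beta_i^2\Sigma_{ii}.$$
On the support of $\pi_p$, the entries of (2) are therefore positive and strictly decreasing in $\theta$. By the Perron–Frobenius theorem, $\Lambda$ is strictly decreasing as well. This proves (i).

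Now let $\sigma\to0$. The $(t,t)$ entry of (2) equals $p^{|t|}(1-\theta)$, and the other entries in its row and column tend to zero. The remaining block has a limit that does not depend on $\theta$. The largest eigenvalue $\mu$ of that limit is at least its diagonal entry $(1-p)^{|t|}$, with equality if $|t|=1$. Hence $\Lambda\to\max\{\mu,p^{|t|}(1-\theta)\}$, and (ii) follows. ∎

*Corollary 3.* First-order perturbation of the rank-one matrix $\mathbf g_\emptyset\mathbf g_\emptyset'$ gives, uniformly in $\theta\le\tau$,
$$\Lambda(\pi_p,\theta)=G_\theta(\emptyset,\emptyset)\Big\{1+p\sum_{i\in t}\Big(\frac{G_\theta(\emptyset,\{i\})^2}{G_\theta(\emptyset,\emptyset)^2}-1\Big)\Big\}+O(p^2).$$
Put $w=\theta(1-R^2)$ and $g=w/(1-w)$. Then
$$G_\theta(\emptyset,\emptyset)=1-w,\qquad G_\theta(\emptyset,\{i\})=\frac{1-\rho_i^2-w}{\sqrt{1-\rho_i^2}}.$$
The $i$th summand therefore equals $-\rho_i^2-2g\rho_i^2+g^2\rho_i^4/(1-\rho_i^2)$.

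At $\theta=(1-\alpha p)\tau$ we have $1-w=(1+\alpha p\gamma_0)/(1+\gamma_0)$ and $g=\gamma_0+O(p)$. Substitution in (3) gives
$$1+\gamma=(1+\gamma_0)\{1+p\gamma_0(2\alpha^*-\alpha)\}+O(p^2).$$
Finally, $\gamma_0\rho_i^2/(1-\rho_i^2)\le\gamma_0R^2/(1-R^2)\le\tau$, and $\sum_i\rho_i^2=R^2$ for diagonal $\Sigma$. ∎

### A.5. Proof of Theorem 3

Here $q=1-\alpha$. Define
$$\lambda'(\theta)=(1-\alpha)\{1-\theta(1-R^2)\},\qquad\lambda''(\theta)=\lambda'(\theta)+\alpha.$$
We apply Lemma 3 with
$$h=1-\min(\alpha,\nu),\qquad\psi(a,\theta)=\min\Big\{\frac a{\lambda'(\theta)}-1,\ \frac a{\lambda''(\theta)}-1+\nu\Big\}.$$
Clearly $\psi(a,0)>0$ for $a>h$.

*The draws.* Each $C_j$ is binomial with mean $(\nu+o(1))\ell$ and success probability tending to zero. Thus $P(C_j=0)$ and $P(C_j=1)$ are both $M^{-\nu+o(1)}$, and the first is of smaller order than the second. For fixed $\eta\in(0,\nu)$, Chernoff's bound gives
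$$P(C_j\le\eta\ell)\le M^{-\nu+\eta\log(e\nu/\eta)+o(1)}.\tag{13}$$

The counts $C_j$ are negatively associated (Joag-Dev and Proschan, 1983). In particular, $\mathbf E\prod f_j(C_j)\le\prod\mathbf Ef_j(C_j)$ for nonnegative nonincreasing $f_j$. Chernoff's bounds also apply to sums of the indicators $I\{C_j\le x\}$ (Dubhashi and Ranjan, 1998).

For spurious $j$, the number of draws that contain $j$ and meet $t$ is binomial with mean $o(\ell)$. It is therefore $o(\ell)$ w.o.p. By (7), w.o.p. $\lambda_j(\theta)=\lambda'(\theta)+o(1)$ whenever $C_j>\eta\ell$.

The trace of (2) is at most $1-\theta(1-R^2)$. Hence $\lambda_j(\theta)\le\lambda''(\theta)$ whenever $C_j\ge1$. Equality holds if $C_j=1$ and that draw misses $t$. For $\theta=0$ it holds whenever $C_j=1$.

*Condition (B).* We have shown that, w.o.p.,
$$M^{-a/\lambda_j(\theta)}\le M^{-a/\lambda'(\theta)+o(1)}+I\{C_j\le\eta\ell\}M^{-a/\lambda''(\theta)}.$$
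Insert this in (12), use negative association and (13), and let $\eta\to0$. This gives the upper bound.

The matching lower bound for $|J|=1$ comes from two events. The first is $\{C_j>\eta\ell\}$, whose probability tends to one. The second is that $j$ is drawn exactly once, in a set missing $t$. It has probability $M^{-\nu+o(1)}$.

*Condition (A).* Take $|J|=\lfloor M/\ell\rfloor$. By Chernoff's bound, w.o.p. at least half of the variables in $J$ have $C_j>\eta\ell$. If $\nu<1$, apply the same bound to the numbers of $j\in J$ with $C_j\le1$ and with $C_j=0$. Subtracting shows that w.o.p. $M^{1-\nu+o(1)}$ of them have $C_j=1$.

By (11), the conditional expected numbers of exceedances of $2a\ell$ in these two groups are $M^{1-a/(1-\alpha)+o(1)}$ and $M^{1-\nu-a+o(1)}$. For $a<h$, at least one of the exponents is positive. Condition (A) follows as in A.3.

*The ordering.* Since $\Sigma$ is diagonal, $V_{u\setminus\{i\}}>V_u$ for all $u\ni i$. By Lemma 2, w.o.p. every relevant variable that is drawn precedes all spurious ones. A relevant variable that is never drawn has weight zero, and by (A) it then follows $j_1$ w.o.p. Thus $P(\mathcal O^c)=M^{-\nu+o(1)}$.

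Lemma 3 gives the exponent $\min\{\nu,\psi(h,\tau)\}$. If $\nu\ge\alpha$, the first term of $\psi(h,\tau)$ equals $\gamma_0$. If $\nu<\alpha$, the first term exceeds $\gamma_0$ and the second is below it. In both cases the exponent is $\gamma(\nu)$. ∎

### A.6. Proof of Theorem 4

There are $e^{o(n)}$ sets of size at most $k$, so Lemma 1 holds w.o.p. for all pairs of them simultaneously. In particular, w.o.p.,
$$\|\mathbf e_m-\mathbf e_t\|=o(1),\qquad T_{i,m}^2\ge cn\qquad\text{for all }i\in t\subseteq m,\ |m|\le k.\tag{14}$$

Put $W_j=T_{j,\{j\}}^2$. By Lemma 1 and (10), w.o.p. $cn\le W_i\le Cn$ for $i\in t$, and $W_j=(1+o(1))(\mathbf X_j'\mathbf e_\emptyset)^2$ for $j\notin t$. Since $M\ge n$, we get $\sum_jW_j\le CM$ w.o.p.

At each sampling step, a variable $j$ not yet chosen is thus picked with probability at least $W_j/(CM)$. A given draw misses a given relevant variable with probability at most $e^{-ckn/M}$. A variable with $W_j\ge1$ is missed by all draws with probability at most $e^{-cBk/M}$. Therefore, w.o.p., every draw contains $t$ and every variable with $W_j\ge1$ is drawn.

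The draws depend on the data, which we handle by a coupling. Realize $m_b$ as the $k$ indices with the smallest ratios $E_{bi}/W_i$, where the $E_{bi}$ are independent standard exponential variables. For spurious $j$, let $m_b^{(j)}$ consist of the $k-1$ indices other than $j$ with the smallest ratios. This set is constructed without using $\mathbf X_j$, and it equals $m_b\setminus\{j\}$ whenever $j\in m_b$.

Conditionally on everything except $\mathbf X_j$, the variable $\mathbf X_j'(\mathbf e_{m_b^{(j)}}-\mathbf e_t)$ is centred normal with variance $\|\mathbf e_{m_b^{(j)}}-\mathbf e_t\|^2$. Formula (10) applies to $m_b^{(j)}\cup\{j\}$, and $\sqrt{d/U}=1+O(\ell/\sqrt n)$ w.o.p. Combine these facts with (14), the bound $|z_j|\le\ell^{3/4}$ and a union bound over the $BM$ pairs $(b,j)$. It follows that, w.o.p.,
$$\sqrt{S_j}=|z_j|+o(\sqrt\ell)\quad\text{for every spurious }j\text{ that is drawn}.\tag{15}$$
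By (14) and (15), $\mathcal O^c$ is negligible.

Given $\mathbf Y$ and $\mathbf X_t$, the pairs $(z_j,\mathbf X_j'\mathbf e_\emptyset)$ are independent and bivariate normal with unit variances. Their correlation is $\|Q_t\mathbf Y\|/\|\mathbf Y\|$, which is at least $c$ w.o.p. For $0<a<1$, the event
$$\{z_j\ge\sqrt{2a\ell},\ \mathbf X_j'\mathbf e_\emptyset\ge2\}$$
therefore has conditional probability $M^{-a+o(1)}$. By Chernoff's bound it occurs w.o.p. for at least $L$ variables. These have $W_j\ge1$, so they are drawn.

By (15), w.o.p. $z_{j_s}^2\ge(2a-o(1))\ell$ for all $s\le L$. As $a<1$ is arbitrary, $\Xi=M^{-r/4+o(1)}$ and the hypothesis of Theorem 1(ii) holds. Parts (ii) and (iii) of that theorem complete the proof. ∎
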